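# A Short Proof of the Regret Bounds for Censored Semi-Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a censored semi-bandit, a learner divides a resource among arms, and an arm that receives at least its unknown threshold neither incurs nor reveals a loss. Verma, Hanawal, Rajkumar and Sankaran bound the regret of their algorithms by importing two separate analyses of Thompson sampling, one for multiple plays and one for combinatorial actions. We replace both by one counting lemma and two elementary posterior estimates. No earlier regret bound is used. For a common threshold, the argument also lowers the remainder from $O((\log T)^{2/3})$ to $O(1)$. The original horizon-dependent bounds fail for the confidence level stated with them, and we correct them.

## 1. Introduction

In an ordinary bandit problem, every arm that is played reports an outcome. When arms receive resources, the resource can suppress the outcome that the learner wants to measure.

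**Example (Patrolling).** A district with enough officers reports no crime, whatever its crime rate would be without them. A quiet day therefore does not show whether the patrol was adequate.

Verma et al. [1], extending [2], model this as a *Censored Semi-Bandit* (CSB). Their main theorem [1, Theorem 1] bounds the regret for a common threshold by the cost of a threshold search, plus the optimal multiple of $\log T$, plus $O((\log T)^{2/3})$. Their Theorem 2 treats multiple thresholds, and Theorems 3 and 4 are anytime versions. Almost all the difficulty lies in the results they cite from [3] and [4]. We keep their theorem numbers and contribute the following.

- In Section 3.1, we prove the main theorem from first principles, with remainder $O(1)$. The whole argument consists of Lemmas 1–3, Proposition 1 and a count of binary search steps.
- We show that Theorems 1 and 2 of [1] are false as printed, because they omit the cost of a failed search. We restore this term, which is $O(1)$ for the choice $\delta=1/T$ made in [2]. For a common threshold, a restart rule removes it (Corollary 1).
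- In Sections 3.2 and 4, we derive the other three theorems from the same lemmas.

### 1.1. Related Work

The closest work is that of Komiyama et al. [3], who show that multiple-play Thompson sampling attains the lower bound of Anantharam et al. [5]. They build on Agrawal and Goyal [6], whose key estimate is a case analysis of partial binomial sums. They also need a separate study of simultaneous draws of suboptimal arms. Luedtke et al. [7] instead prove uniform efficiency and feed the resulting lower bound on exploration back into the upper bound. Our proof needs none of these steps.

For combinatorial actions, Wang and Chen [8] and Perrault et al. [4] construct a special subset of the optimal action recursively and bound a waiting time for it. We write the subset down explicitly and reuse the lemma from the multiple-play case.

Several ingredients are borrowed. Charging bad rounds to observations through posterior odds is the idea of [6], and versions with several arms appear in [4, 8]. Bounding a posterior's denominator by convexity is standard in Bayesian asymptotics [9]; see [10] for likelihood-ratio methods in Thompson sampling. The last step of Proposition 2 is the reverse amortization of [11, 12]. A single logarithm of the action size is already known for Thompson sampling [13, 14]. What we add is the short calculation in Lemma 1(a), the product form of Lemma 2, and the reductions to that lemma.

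## 2. Problem Setting

There are $K$ arms with independent Bernoulli losses of means $\mu_1\ge\dots\ge\mu_K$, and thresholds $\theta_i\in(0,Q]$. In each round the learner chooses amounts $a_i\ge0$ with $\sum_i a_i\le Q$. Arm $i$ is *protected* if $a_i\ge\theta_i$, and then it shows loss $0$. Otherwise it is *exposed*, and its loss is incurred and seen.

Write $v(E)=\sum_{i\in E}v_i$ for a vector $v$. Let $E^\star$ be the exposed set of an optimal allocation. An allocation with exposed set $E$ has gap $\mu(E)-\mu(E^\star)$, and the regret $\mathcal R_T$ is the sum of the gaps over $T$ rounds.

Let $\nabla_{\max}$ be the largest gap and $\nabla_{\min}$ the smallest positive gap. Let $\nabla_{i,\min}$ be the smallest positive gap of an allocation that exposes $i$. Put
$$d(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.$$
Constants in $O(\cdot)$ may depend on the instance and on the input $\varepsilon$, but not on $T$ or the input $\delta$.

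### 2.1. Learning Rounds

Give each arm an independent list of i.i.d. Bernoulli$(\mu_i)$ losses, and let each exposure read the next entry. Let $N_i$ be the number of entries read before the current round. If the first $k$ entries contain $s$ ones, put $\ell_{i,k}(u)=u^s(1-u)^{k-s}$. The law $\pi_{i,k}=\mathrm{Beta}(s+1,k-s+1)$ has density proportional to $\ell_{i,k}$.

**Definition 1.** *Learning rounds* are rounds, singled out by their past, in which the algorithm draws fresh independent samples $x_i\sim\pi_{i,N_i}$ and gives no resource to a set $E=E(x)$. The map $x\mapsto E(x)$ may depend on the past.

The first lemma concerns one arm, so we drop its index.

**Lemma 1.**

(a) Let $J\subset[0,1]$ be an open interval of length $w>0$. Let $U$ be the set of $u\in[0,1]$ such that $J$ lies between $\mu$ and $u$. Then
$$\mathbb E\,\frac{\pi_k(U)}{\pi_k(J)}\le\frac3w\Big(1-\frac{4w^2}9\Big)^k .$$

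(b) Let $0<y<\mu$ and $\Lambda_k=\log(\ell_k(\mu)/\ell_k(y))$. Then
$$\pi_k([0,y])\le e^{-\Lambda_k},\qquad \mathbb E\,e^{-\Lambda_k/2}\le e^{-k(\mu-y)^2/2}.$$

Fix a nonempty set $Z$ of arms and open intervals $J_i\subset[0,1]$ of lengths $w_i>0$, for $i\in Z$. Call a learning round *critical* for $(Z,J)$ if both of the following hold:

- $J_i$ lies between $\mu_i$ and $x_i$ for every $i\in Z$.
- Moving $(x_i)_{i\in Z}$ to any point of $\prod_{i\in Z}J_i$, with the other samples fixed, gives a set $E$ that meets $Z$.

**Lemma 2.** For any numbers $\kappa_i\ge0$, the expected number of critical rounds with $N_i\ge\kappa_i$ for all $i\in Z$ is at most
$$\prod_{i\in Z}7w_i^{-3}e^{-\kappa_iw_i^2/3}.$$

In particular, a fixed pair $(Z,J)$ has $O(1)$ critical rounds in expectation. The proofs of all numbered statements are in the Appendix.

## 3. CSB Problems with Known $T$ and $\varepsilon$

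In this section $\mu_K\ge\varepsilon$ and $\varepsilon,\delta\in(0,1)$. The algorithms keep counters $S_i,F_i$ of ones and zeros, starting at $1$. In every round they draw $x_i\sim\mathrm{Beta}(S_i,F_i)$. Outcomes of arms that receive nothing are counted at once.

Each algorithm begins with a search made of *tests*. A test gives an amount $c$ to the tested arms in successive rounds. It *fails* as soon as one of them shows a loss, and then all their outcomes during the test are counted. It *passes* after $\lceil W_\delta\rceil$ rounds without such a loss, and then those outcomes are discarded.

A sufficient amount always passes. An *error* is a pass of an insufficient amount. Until the first error, the sequence of tested amounts is deterministic.

**Lemma 3.** Suppose the error-free search has $p$ passes and $q$ failures. Then an error has probability at most $q(1-\varepsilon)^{W_\delta}$. The expected time until the search ends or first errs is at most $p(W_\delta+1)+q/\varepsilon$. After an error-free search, the counters record exactly the exposures so far.

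### 3.1. Arms with Same Threshold

Let $\theta_i=\theta_s$ for all $i$, and let $M=\lfloor Q/\theta_s\rfloor<K$. An optimal allocation protects arms $1,\dots,M$. For $\mu_M>\mu_{M+1}>0$, put
$$C(\mu)=\sum_{i=1}^M\frac{\mu_i-\mu_{M+1}}{d(\mu_i,\mu_{M+1})}.$$

This is the constant in the multiple-play lower bound [5], which is the benchmark for asymptotic optimality in [1]. That paper gives no formula for $d$ and writes its arguments in the opposite order. The order above is the one obtained by translating [3, 5] from rewards to losses, and we read [1] accordingly.

**Proposition 1.** Let $\mu_M>\mu_{M+1}>0$, and let $E(x)$ consist of the $K-M$ arms with the smallest samples. Then the expected sum of $\mu(E)-\mu(E^\star)$ over learning rounds $t\le T$ is at most $C(\mu)\log T+O(1)$.

#### 3.1.1. Algorithm: CSB-SK

Set $W_\delta=\log(\log_2(K)/\delta)/\log(1/(1-\varepsilon))$. The candidate amounts are $Q/K<Q/(K-1)<\dots<Q$. An amount $Q/L$ is always given to the $L$ arms with the largest current samples.

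While $g>1$ candidates remain, test the $\lceil g/2\rceil$-th. A pass keeps it and the smaller candidates, and a failure keeps the larger ones. The last remaining candidate is used from then on.

#### 3.1.2. Analysis of CSB-SK

**Theorem 1.** Let $\mu_K\ge\varepsilon$ and $\mu_M>\mu_{M+1}$. For all $T$ and $\delta$, the search of CSB-SK errs with probability at most $\delta$, and
$$\mathbb E[\mathcal R_T]\le W_\delta\log_2(K)\nabla_{\max}+C(\mu)\log T+O(1)+\delta T\nabla_{\max}.$$
The same bound without the last term holds for $\mathbb E[\mathcal R_T\mathbf 1\{\text{no error}\}]$.

The statement in [1] takes $\delta=T^{-(\log T)^{-\alpha}}$ with $\alpha>0$ and omits the last term. To see that it fails, take $K=2$, $Q=\theta_s=1$, $\mu=(3/4,1/2)$ and $\varepsilon=1/2$. The amount $1/2$ passes with probability $8^{-\lceil W_\delta\rceil}\ge\delta^3/8$, and then no arm is ever protected. Hence
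$$\mathbb E[\mathcal R_T]\ge\tfrac3{32}\delta^3T=T^{1-o(1)}.$$

One extra rule recovers the printed bound.

**Corollary 1.** Restart CSB-SK from scratch whenever, after the search, an arm that receives resource shows a loss. Take $\delta=T^{-(\log T)^{-\alpha}}$ with $0<\alpha<1$. Then, under the assumptions of Theorem 1,
$$\mathbb E[\mathcal R_T]\le W_\delta\log_2(K)\nabla_{\max}+C(\mu)\log T+O(1).$$

Since $W_\delta=O((\log T)^{1-\alpha})$, this is asymptotically optimal. The choice $\alpha=1/2$ gives $C(\mu)\log T+O(\sqrt{\log T})$, which is within the bound printed in [1] for every $\alpha>0$.

### 3.2. Arms with Multiple Thresholds

As in [1], assume $\gamma=(Q-\sum_{i\notin E^\star}\theta_i)/K>0$, and let $n$ be the number of distinct values of $\lceil\theta_i/\gamma\rceil$. Let $K'$ be the largest number of arms that an allocation can protect. Put
$$D(\mu)=32\,(2+\log K')\sum_{i\notin E^\star}\frac1{\nabla_{i,\min}}.$$
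The proof uses only $|E\setminus E^\star|\le K'$, so $K'$ may also be taken as the largest size of a set $E(x)$.

**Proposition 2.** Let $E(x)$ minimize $x(E)$ over a family of sets that contains $E^\star$ and is determined by the past. Consider the learning rounds $t\le T$ in which all arms of positive mean outside $E$ are protected. Their expected regret is at most $D(\mu)\log T+O(1)$.

#### 3.2.1. Algorithm: CSB-MK

The pseudo-code in [1] overlaps tests and bisects real intervals. The proof of its Lemma 4 instead counts tests on a grid, one arm at a time. We analyse this second version, made precise as follows.

Let $G=\lceil Q/\gamma\rceil$ and $W_\delta=\log(K\log_2(G+1)/\delta)/\log(1/(1-\varepsilon))$. The grid consists of the points $\min(k\gamma,Q)$ for $1\le k\le G$. To *bisect* $g$ ordered candidates, proceed as in CSB-SK but test the $\lfloor g/2\rfloor$-th. For each arm $i$ in turn:

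1. Bisect the distinct estimates found so far, in increasing order and followed by the symbol "none".
2. If the result is a value $c$, test the grid point below $c$, or $0$ if there is none. If that test fails, set $\hat\theta_i=c$.
3. In all other cases, bisect the grid to obtain $\hat\theta_i$.

Spare resource may be used to give finished arms their estimates. After the search, each round solves the knapsack problem with values $x_i$, weights $\hat\theta_i$ and capacity $Q$, and gives $\hat\theta_i$ to the chosen arms.

#### 3.2.2. Analysis of CSB-MK

**Theorem 2.** Let $\gamma>0$ and $\mu_K\ge\varepsilon$. For all $T$ and $\delta$, CSB-MK satisfies
$$\mathbb E[\mathcal R_T]\le W_\delta\big[n\log_2\lceil1+Q/\gamma\rceil+K\log_2(n+1)\big]\nabla_{\max}+D(\mu)\log T+O(1)+5\delta T\nabla_{\max}.$$

The first term is that of [1, Theorem 2]. The second has one logarithm of $K'$ where [1] has two.

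Again the last term cannot be dropped. Take $K=2$, $Q=6$, $\theta=(2,2)$ and $\mu_1=\mu_2=\varepsilon=1/2$, so that $\gamma=1$. With probability of order $\delta$, arm 1 passes at the amount $1$ and is never protected afterwards.

## 4. Anytime and Parameter Agnostic Algorithms

The anytime algorithms of [1] never declare an amount sufficient, so they have no failure term. Their counters can omit some exposures, and the proofs account for this.

### 4.1. Arms with Same Threshold

CSB-SU starts with $L=K$. It gives $Q/L$ to the $L$ arms with the largest samples and holds back their zeros. When one of these arms shows a loss, $L$ drops by one. The arms that received resource in that round then count their current outcomes and held zeros, and all other held zeros are discarded.

**Theorem 3.** If $\mu_M>\mu_{M+1}>0$, then CSB-SU satisfies
$$\mathbb E[\mathcal R_T]\le\sum_{L=M+1}^K\frac{\nabla_{\max}}{1-\prod_{i>K-L}(1-\mu_i)}+C(\mu)\log T+O(1).$$

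Positivity of $\mu_{M+1}$ is not stated in [1, Theorem 3], but it is assumed in [3], on which that theorem rests.

### 4.2. Arms with Different Thresholds

CSB-DU keeps $L_i$, the largest amount at which arm $i$ has shown a loss, initially $0$. If $\sum_i(L_i+\gamma)\le Q$, each arm with $L_i>0$ receives $L_i+\gamma$, and the others share the rest equally. Otherwise it allocates by the knapsack problem with values $x_i$ and weights $L_i+\gamma$. The counters of arm $i$ record exactly the rounds in which it received at most the current $L_i$.

**Theorem 4.** If $\gamma>0$, then CSB-DU satisfies
$$\mathbb E[\mathcal R_T]\le\sum_{i:\mu_i>0}\Big\lfloor\frac{\theta_i}\gamma\Big\rfloor\frac{\nabla_{\max}}{\mu_i}+D(\mu)\log T+O(1).$$

## 5. Conclusion and Future Extensions

All four bounds rest on one principle: a bad sample is rare if moving it towards the true mean would produce an observation. Our additive constants can be exponential in $K$. For a common threshold, it would be interesting to keep the $O(1)$ remainder with a constant polynomial in $K$.

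## Appendix

### Proofs from Section 2

**Proof of Lemma 1.** (a) Let $V$ be the middle third of $J$, and let $h=w/3$. By Cauchy–Schwarz, $\int_V\ell_k\cdot\int_V\ell_k^{-1}\ge h^2$. Therefore
$$\frac{\pi_k(U)}{\pi_k(J)}\le\frac1{h^2}\int_U\int_V\frac{\ell_k(u)}{\ell_k(v)}\,dv\,du .$$
Here $v$ lies between $u$ and $\mu$, at distance at least $h$ from each. So
$$\mathbb E\frac{\ell_k(u)}{\ell_k(v)}=\Big(\frac{\mu u}v+\frac{(1-\mu)(1-u)}{1-v}\Big)^k=\Big(1-\frac{(u-v)(v-\mu)}{v(1-v)}\Big)^k\le(1-4h^2)^k .$$
Since $U\times V$ has area at most $h$, the claim follows.

(b) The law $\pi_k$ is that of the $(s+1)$-th smallest of $k+1$ uniform variables. Hence
$$\pi_k([0,y])=\mathbb P(\mathrm{Bin}(k+1,y)\ge s+1)\le\mathbb P(\mathrm{Bin}(k,y)\ge s).$$
The ratio of the $\mathrm{Bin}(k,y)$ mass to the $\mathrm{Bin}(k,\mu)$ mass is nonincreasing and equals $e^{-\Lambda_k}$ at $s$. Summing over values at least $s$ gives the first bound. The second follows from Cauchy–Schwarz:
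$$\mathbb E\,e^{-\Lambda_1/2}=\sqrt\mu\sqrt y+\sqrt{1-y}\sqrt{1-\mu}\le\sqrt{1-(\mu-y)^2}.\qquad\square$$

**Proof of Lemma 2.** Condition on all lists. Fix integers $k_i\ge\kappa_i$, and consider a learning round with $N_i=k_i$ for all $i\in Z$. The second condition for criticality involves only the past and the samples outside $Z$. Call the round *useful* if that condition holds and $x_i\in J_i$ for all $i\in Z$.

The samples are independent. So, given the past, the probability that the round is critical equals the probability that it is useful times
$$\Omega=\prod_{i\in Z}\frac{\pi_{i,k_i}(U_i)}{\pi_{i,k_i}(J_i)},$$
where $U_i$ is as in Lemma 1(a). A useful round increases some $N_i$ with $i\in Z$, so at most one useful round has these counts. Hence the conditional expected number of critical rounds with these counts is at most $\Omega$.

The factors of $\Omega$ depend on different lists. Take expectations, apply Lemma 1(a), and sum the geometric series over each $k_i\ge\kappa_i$. $\square$

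### Proofs from Section 3

**Proof of Lemma 3.** Each round of an insufficient test shows a loss with conditional probability at least $\varepsilon$. Such a test therefore lasts at most $1/\varepsilon$ rounds on average and passes with probability at most $(1-\varepsilon)^{W_\delta}$. Sum over the error-free sequence of tests. Without errors, the tested arms are exposed exactly in the failed tests, which are the tests whose outcomes are counted. $\square$

**Proof of Proposition 1.** Put $\lambda=\mu_{M+1}$. Since $|E|=|E^\star|$,
$$\mu(E)-\mu(E^\star)=\sum_{j>M,\ j\notin E}(\lambda-\mu_j)+\sum_{i\le M,\ i\in E}(\mu_i-\lambda).\tag{1}$$
We use one observation throughout.

> $(*)$ Suppose $i\in E$, $j\notin E$ and $x_i\ge y$. Then $x_j\ge y$, and fewer than $K-M$ samples lie below $y$. So $j$ enters $E$ when $x_j$ is moved below $y$, even if $x_i$ is also moved to another value at least $y$.

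*Step 1: an arm $j$ with $\mu_j<\lambda$ is outside $E$ in $O(1)$ learning rounds on average.*

Fix $\mu_j<y_0<\dots<y_K<\lambda$, and let $H=\{1,\dots,M+1\}$. Only $M$ arms are outside $E$, so $E$ always contains an arm whose sample is smallest in $H$. Suppose $j\notin E$. If that smallest sample is at least $y_0$, then by $(*)$ the round is critical for $Z=\{j\}$ and $J_j=(\mu_j,y_0)$.

Otherwise, at most $K-1$ samples from $H$ are at least $y_0$. So one of the $K$ intervals $[y_{r-1},y_r)$ contains none of them. Take the nonempty set $Z=\{i\in H:x_i<y_{r-1}\}$, with $J_i=(y_{r-1},y_r)$. After these samples are moved into that interval, the smallest sample in $H$ still belongs to $Z$. The round is therefore critical.

Only finitely many pairs $(Z,J)$ occur, so Lemma 2 proves the claim.

*Step 2: an arm $i\le M$ is in $E$ in at most $\log T/d(\mu_i,\lambda)+O(1)$ learning rounds $t\le T$ on average.*

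Put $z=(\lambda+\mu_i)/2$ and $y=\lambda+1/\log T$. We may assume that $T$ is large enough for $y<z$. Let $\Lambda_k$ be the random walk of Lemma 1(b) for arm $i$ and this $y$. Its steps have mean $d(\mu_i,y)$ and are at most $b=\log(1/\lambda)$.

Let $\tau=\min\{k:\Lambda_k\ge\log T\}$. Then $\tau\ge(\log T)/b$. By Wald's identity, and since $1/d(\mu_i,\cdot)$ is Lipschitz on $[\lambda,z]$,
$$\mathbb E\tau\le\frac{\log T+b}{d(\mu_i,y)}=\frac{\log T}{d(\mu_i,\lambda)}+O(1).\tag{2}$$
At most $\tau$ rounds have $i\in E$ and $N_i<\tau$. In every other learning round with $i\in E$, choose an arm $j>M$ outside $E$. There are three cases.

- **$x_i\ge z$.** By $(*)$, the round is critical for $Z=\{j\}$ and $J_j=(\lambda,z)$. These rounds contribute $O(1)$.

- **$y\le x_i<z$.** By $(*)$, the round is critical for $Z=\{i,j\}$, $J_i=(z,\mu_i)$ and $J_j=(\lambda,y)$. Apply Lemma 2 with $\kappa_i=(\log T)/b$ and $\kappa_j=0$. These rounds contribute $O((\log T)^3T^{-c})=O(1)$, where $c=(\mu_i-z)^2/(3b)$.

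- **$x_i<y$.** For each $k\ge0$, at most one such round has $N_i=\tau+k$. Given the lists, Lemma 1(b) bounds the probability that it occurs by
$$\min\{1,Te^{-\Lambda_{\tau+k}}\}\le e^{-(\Lambda_{\tau+k}-\Lambda_\tau)/2}.$$
The walk starts afresh at $\tau$, so the right side has mean at most $e^{-k(\mu_i-z)^2/2}$. The sum over $k$ is $O(1)$.

Substituting both steps into (1) completes the proof. $\square$

**Proof of Theorem 1.** The error-free search ends at $Q/M$, the smallest sufficient candidate, after at most $\lceil\log_2K\rceil$ tests. A failure leaves $\lfloor g/2\rfloor$ of $g$ candidates, so $q\le\log_2K$. Since $M<K$, some test fails, so $p\le\lceil\log_2K\rceil-1\le\log_2K$.

By Lemma 3, an error has probability at most $\delta$. The search, up to its end or first error, costs at most $W_\delta\log_2(K)\nabla_{\max}+O(1)$ in expectation. Rounds after an error cost at most $\delta T\nabla_{\max}$. All remaining rounds are learning rounds with exposed set $E$, and Proposition 1 applies. $\square$

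**Proof of Corollary 1.** Let $R$ be the expected regret with restarts. Let $B=O(\log T)$ be the bound of Theorem 1 without its last term. An error-free run never restarts. After an error, the search ends within $O(W_\delta+1)$ rounds at an insufficient amount, and a restart follows within $1/\varepsilon$ rounds on average.

Gaps are nonnegative, so the restarted run costs at most $R$. Thus $R\le B+\delta\,(O(W_\delta+1)+R)$. Since $\delta\log T\to0$, we get $R\le B+o(1)$. $\square$

**Proof of Proposition 2.** Put $\eta=\nabla_{\min}/(2K)$ and $\rho_i=(\mu_i-x_i)\mathbf 1\{\mu_i-x_i>\eta\}$. Consider one of the rounds in the statement, with gap $\Delta=\mu(E)-\mu(E^\star)>0$.

*Step 1: outside $O(1)$ rounds on average, $\rho(E\setminus E^\star)\ge\Delta/2$.*

Take $Z=\{j\in E^\star\setminus E:x_j\ge\mu_j+\eta\}$ and $J_j=(\mu_j,\mu_j+\eta)$. By Lemma 2, we may discard the rounds in which $Z$ is nonempty and the round is critical for $(Z,J)$. In any other round, the samples of $Z$ can be moved into their intervals so that the new vector $x'$ has $E'=E(x')$ disjoint from $Z$. Then
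$$x'(E)=x(E)\le x(E')=x'(E')\le x'(E^\star).$$
Cancelling $E\cap E^\star$ gives $x(E\setminus E^\star)\le\mu(E^\star\setminus E)+\eta|E^\star\setminus E|$. Since $\rho_i\ge\mu_i-x_i-\eta$, we obtain $\rho(E\setminus E^\star)\ge\Delta-K\eta\ge\Delta/2$.

*Step 2: outside $O(1)$ rounds on average, $\Phi=\sum_i(N_i+1)\rho_i^2\le4\log T$.*

Fix $k$ and draw $u\sim\pi_{i,k}$. A probability is at most its square root, so Lemma 1(b) gives $\mathbb P(\mu_i-u\ge s)\le e^{-ks^2/2}$ for $s>0$. Integrating this tail shows that
$$Y_{i,k}=\int_{u<\mu_i-\eta}e^{k(\mu_i-u)^2/4}\,\pi_{i,k}(du)$$
has mean at most $2e^{-k\eta^2/4}$.

In a learning round, given the past and the lists, the mean of $e^{\Phi/4}$ is at most $\prod_i(1+e^{1/4}\sum_kY_{i,k})$. These factors are independent and have finite means. By Markov's inequality, each round is a learning round with $\Phi>4\log T$ with probability $O(1/T)$.

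*Step 3: summation.*

Put $A=32\log T$ and $m_i=N_i+1$. In the remaining rounds, Cauchy–Schwarz gives $\Delta^2/4\le\Phi\sum_{i\in E\setminus E^\star}1/m_i$. Hence
$$2\Delta\le\sum_{i\in E\setminus E^\star}\frac A{m_i\Delta}.\tag{3}$$
There are at most $K'$ terms, and $\Delta\ge\nabla_{i,\min}$ for each of them. So the terms with $m_i>K'A/\nabla_{i,\min}^2$ total at most $\Delta$. The other terms total at least $\Delta$, and they still do after each is capped at $\Delta$. Since $\min\{\Delta,A/(m\Delta)\}\le\sqrt{A/m}$, we get $\Delta\le\sum_{i\in E\setminus E^\star}f_i(m_i)$, where
$$f_i(m)=\min\Big\{\sqrt{\frac Am},\ \frac A{m\nabla_{i,\min}}\Big\}\,\mathbf 1\Big\{m\le\frac{K'A}{\nabla_{i,\min}^2}\Big\}.$$
The integer $m_i$ increases whenever $i\in E$, and $f_i$ is nonincreasing. So arm $i\notin E^\star$ contributes at most $\int_0^\infty f_i=(2+\log K')A/\nabla_{i,\min}$. $\square$

**Proof of Theorem 2.** The error-free search returns the smallest grid point $\hat\theta_i\ge\theta_i$. Since $\hat\theta_i\le\theta_i+\gamma$, the complement of $E^\star$ still fits in the knapsack. Proposition 2 therefore covers all later rounds.

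Bisecting $g$ candidates takes at most $\lceil\log_2g\rceil$ tests, of which at most $\log_2g$ pass. An arm whose value was found earlier thus has at most $\log_2(n+1)$ passes. The arm that brings the $r$-th new value has at most $\log_2r+1+\log_2G$. By the AM–GM inequality, $\prod_{r=1}^n2r\le(n+1)^n$, and so
$$p\le n\log_2G+K\log_2(n+1).$$
Since $n\le G$, we also have $q\le K(2\log_2(G+1)+3)\le5K\log_2(G+1)$. Apply Lemma 3 as in Theorem 1, with error probability at most $5\delta$. $\square$

### Proofs from Section 4

We may let only some exposures read the lists and draw the other losses afresh. If each such choice is made before the loss is drawn, the law of the process is unchanged. The proofs above need only that the arms in $E$ read their lists in learning rounds.

**Proof of Theorem 3.** Let $\sigma$ be the number of rounds with $L>M$. Each of them lowers $L$ with probability at least $1-\prod_{i>K-L}(1-\mu_i)$. So $\nabla_{\max}\mathbb E\sigma$ is at most the first term of the bound, which we may assume finite.

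Fix a guess $(B_L)_{L>M}$ of the sets that receive resource in the rounds in which $L$ drops. At stage $L>M$, let an arm read its list unless it receives resource and lies outside $B_L$. If the guess is right, the counters after time $\sigma$ record exactly the entries read. Take the rounds after $\sigma$, on this event, as the learning rounds.

The proof of Proposition 1 applies, with (2) used conditionally on the past at time $\sigma$. At most $\sigma$ entries of list $i$ have then been read, and the steps of $\Lambda$ are bounded uniformly in $y\in[\lambda,z]$. So Wald's identity bounds the expected number of further entries up to $\tau$ by $(\log T+O(1+\sigma))/d(\mu_i,y)$. This guess therefore contributes at most
$$\mathbb P(\text{the guess is right})\,C(\mu)\log T+O(1).$$
There are finitely many guesses, and exactly one is right. Summing over them proves the theorem. $\square$

**Proof of Theorem 4.** We always have $L_i<\theta_i$. A round that gives arm $i$ a positive but insufficient amount raises $L_i$ by at least $\gamma$ with probability $\mu_i$. For $\mu_i>0$, there are thus at most $\lfloor\theta_i/\gamma\rfloor/\mu_i$ such rounds on average. This gives the first term.

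Any other round with positive regret is a knapsack round in which all chosen arms of positive mean are protected. The complement of $E^\star$ fits in the knapsack because $L_i+\gamma<\theta_i+\gamma$.

The vector $(L_i)$ changes boundedly often, each time in one of finitely many ways, so it has finitely many possible values. For each value $\omega$, let arm $i$ read its list exactly when it receives at most $\omega_i$. The knapsack rounds with $(L_i)=\omega$ are then learning rounds, with $m_i=S_i+F_i-1$.

Apply Steps 1 and 2 of Proposition 2 to each $\omega$. They give (3) outside $O(1)$ rounds in total, on average. Step 3 is deterministic, and we apply it once to all the remaining rounds. $\square$
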